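# On the Optimal Privacy Scaling of Wireless Federated Learning with Non-coherent Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the privacy of signSGD with a non-coherent over-the-air majority vote when the server has perfect channel state information (CSI). Seif, Şahin, Poor and Goldsmith reported a per-user leakage of $\mathcal O(1/\sqrt K)$ for $K$ users. We prove that the leakage drops to $\mathcal O(1/K)$ when the users give their symbols private random phases and the channel gains are comparable. Our general bound covers every channel realization, noise level and model dimension. The phases need no keys, power or bandwidth. Under i.i.d. Rayleigh fading they leave the law of the training trajectory unchanged, and the order $1/K$ is optimal: even a trusted aggregator releasing the same votes cannot improve it. We also find the exact asymptotic Rényi leakage with and without CSI, which answers the open question of Seif et al. for this fading model.**

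***Index Terms*—Wireless federated learning, differential privacy, majority vote, phase randomization, non-coherent computation.**

## I. Introduction

In wireless federated learning (FL), over-the-air computation lets all users send their updates to a parameter server (PS) on the same resources. Coherent schemes need the signals to arrive aligned, which is difficult in practice. Şahin [2] avoids alignment with a frequency-shift-keying majority vote (FSK-MV) for signSGD [3]. Each user activates one of two subcarriers per coordinate, and the PS compares the two energies.

Superposition also helps with differential privacy [4]. For aligned analog transmission, Seif, Tandon and Li [5] obtained a leakage of $\mathcal O(K^{-1/2})$, and user sampling gives a central leakage of $\mathcal O(K^{-3/4})$ [6]. Other works draw privacy from receiver noise [7], [8], orthogonal sequences [9], modulation rotation [10], or the sign operation [11]. Secure summation and shuffling of randomized bits amplify privacy by a factor of order $\sqrt K$ [12], [13].

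The closest work is that of Seif et al. [1], who add Gaussian noise before FSK-MV and give the PS perfect CSI. Using a Bussgang approximation of the sign, they state a leakage of $\mathcal O(1/\sqrt K)$, and they ask whether a PS without CSI learns less. We know of no better guarantee for FSK-MV. This leads to two questions: (1) *Can the leakage be made smaller than $1/\sqrt K$, against the same PS and with the same learning performance?* (2) *What is the smallest leakage compatible with that performance?*

**Main contributions:** We show that the optimal order is $1/K$.

- Private phases achieve it, through a bound valid for arbitrary channels (Theorem 1).
- Under Rayleigh fading, one private sign per coordinate suffices. We also prove a dimension-free bound for the unmodified scheme of [1] (Theorem 2).
- We compute the exact leading constants. For balanced votes, the phases divide the Rényi leakage by $(1+o(1))K$ (Theorem 3).
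- Learning is unaffected (Theorem 4), and a converse matches our bound up to a constant factor (Theorem 5 and Corollary 3).

Random unit-modulus symbols already appear in [2], where they reduce the peak power. What is new is their effect on privacy. The proofs adapt localized integration by parts [14], Cramér's exponential tilting, and a martingale truncation argument [15].

## II. Problem Statement & System Model

### A. Wireless channel model

There are $K\ge2$ users and a single-antenna PS. In round $t\le T$, subcarrier $s\le 2d$ delivers

$$y_s^{(t)}=\sum_{j=1}^K h_{j,s}^{(t)}x_{j,s}^{(t)}+m_s^{(t)},$$

with independent noises $m_s^{(t)}\sim\mathcal{CN}(0,\sigma_m^2)$. The symbol energy is $E_s$, and $\nu\triangleq\sigma_m^2/E_s\ge0$ is the inverse SNR. Theorem 1 treats arbitrary fixed coefficients. The other theorems use the following model.

**Assumption 1.** *(Rayleigh fading) The $h_{j,s}^{(t)}$ are i.i.d. $\mathcal{CN}(0,1)$ over $j$, $s$ and $t$.*

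### B. Federated learning model

Given the model $\mathbf w^{(t)}\in\mathbb R^d$, user $j$ computes a mini-batch gradient on its dataset $\mathcal D_j$ and clips it so that $\|\mathbf g_j^{(t)}\|_2\le C$. The PS forms votes $\mathbf v^{(t)}\in\{\pm1\}^d$ and sets $\mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta\mathbf v^{(t)}$.

**Definition 1.** *(Local differential privacy) Let $P,P'$ be the laws of the PS's view over all $T$ rounds for two choices of $\mathcal D_k$, with the other datasets fixed. A scheme is $(\epsilon_k,\delta)$-LDP for user $k$ if $P(\mathcal S)\le e^{\epsilon_k}P'(\mathcal S)+\delta$ for all such choices and all events $\mathcal S$.*

Throughout, $c$ denotes a positive universal constant that may change between occurrences, and $\Phi$ is the standard normal distribution function. For $\delta\in(0,1)$ and $r\in\{1,2\}$, put

$$\ell=\log\frac2\delta,\qquad q_j=\Phi\Big(-\frac C{\sigma_j}\Big),\qquad \rho_k=\frac{2C}{\sigma_k}\Big(2+\frac C{\sigma_k}\Big),$$

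$$\mathcal E_r(x)=x\big(\sqrt{T\ell}+\ell^{\,r}\big)+Tx^2,$$

where $\sigma_j>0$ is the perturbation level of user $j$.

## III. Main Results & Discussions

### A. Proposed scheme: FSK-MV with private phases

We omit the round index.

(1) **Perturbed signs.** User $j$ draws $\mathbf n_j\sim\mathcal N(0,\sigma_j^2\mathbf I_d)$ and sets $B_{j,i}=\mathbb 1\{g_{j,i}+n_{j,i}>0\}$. Given the gradients, these bits are independent, with means $p_{j,i}=\Phi(g_{j,i}/\sigma_j)\in[q_j,1-q_j]$.

(2) **Modulation.** The user draws fresh independent symbols $\xi_{j,i}$ of modulus one and sends

$$(x_{j,2i-1},\,x_{j,2i})=\sqrt{E_s}\,\xi_{j,i}\,(B_{j,i},\,1-B_{j,i}).$$

(3) **Detection.** The PS sets $v_i=\operatorname{sign}(|y_{2i-1}|^2-|y_{2i}|^2)$.

The *plain scheme* $\xi\equiv1$ is that of [1]. *Uniform phases* means that every $\xi_{j,i}$ is uniform on the unit circle.

### B. Local differential privacy analysis

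**Privacy Model:** As in [1], the PS sees every complex received sample and every channel coefficient. It does not see the users' local randomness.

For comparison, the per-round expression in [1, Theorem 1] is

$$\frac{2\sqrt{2/\pi}\,(C/\sigma_k)\,|h_{k,\max}|\sqrt{2\log(1.25/\delta)}}{\sqrt{(2/\pi+\sigma_d^2)\sum_j|h_{j,\min}|^2+\nu}},\tag{1}$$

where the extrema are over subcarriers and $\sigma_d^2$ is a quantization distortion.

**Theorem 1.** *(Privacy for arbitrary channels) With uniform phases, for all channel coefficients and all $\nu\ge0$, the scheme is $(\epsilon_k,\delta)$-LDP with $\epsilon_k\le c\,\mathcal E_1(\rho_k/N_k)$, where*

$$N_k=1+\min_{t,s:\ h_{k,s}^{(t)}\neq0}\ \frac{\nu+\sum_{j\ne k}q_j\min\{|h_{j,s}^{(t)}|^2,|h_{k,s}^{(t)}|^2\}}{|h_{k,s}^{(t)}|^2}.\tag{2}$$

**Remark 1.** The quantity $N_k$ is the effective number of users covering user $k$. The leakage is governed by a ratio of powers, whereas (1) involves the square root of such a ratio.

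*Proof Sketch:* In the plain scheme, a vote moves the mean of the received signal by order one, against interference of size $\sqrt K$. With a private phase the mean does not move. Only the variance changes, by a relative amount of order $1/K$. Appendices A–C give the full proof.

**Corollary 1.** *(Privacy scaling) Suppose $\sigma_j\ge C$ and $|h_{j,s}|^2\ge|h_{k,s}|^2/R$ for all $j,s$, where $1\le R\le K$. Then one round with uniform phases satisfies*

$$\epsilon_k\le c\,\frac{C}{\sigma_k}\cdot\frac{R\log(2/\delta)}{K}.$$

*Proof:* Here $N_k\ge\Phi(-1)K/R$ and $\rho_k\le6C/\sigma_k\le6$. ∎

**Remark 2.** The plain scheme admits no such guarantee, and (1) is not valid for every channel. Let $\imath=\sqrt{-1}$, and take $h_{k,s}=\imath$ and $h_{j,s}=1$ for $j\ne k$. Then $\operatorname{Im}y_1=\sqrt{E_s}B_{k,1}+\operatorname{Im}m_1$. Its laws under the gradients $\pm C\mathbf e_1$ have a total variation distance $\theta>0$ that does not depend on $K$. For $\delta<\theta$, the leakage therefore stays bounded away from zero, although (1) tends to zero.

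Under Rayleigh fading such configurations are rare, and less randomness suffices. In the next result the channels are random and are part of the PS's view.

**Theorem 2.** *(Privacy under Rayleigh fading) Let Assumption 1 hold and let $\sigma_j\ge C$ for all $j$. There is a universal $c_*$ such that:*

*(a) With uniform phases and any $\nu\ge0$, $\epsilon_k\le c\,\mathcal E_2(\rho_k/K)$.*

*(b) If $\nu\ge e^{-K/c_*}$, the same bound holds whenever user $k$'s symbols have mean zero, even if all other users' symbols are constant or disclosed.*

*(c) If $\nu\ge e^{-K/c_*}$, the plain scheme satisfies $\epsilon_k\le c\,\mathcal E_1(\rho_k/\sqrt K)$.*

**Remark 3.** By (b), a user obtains the order $1/K$ on its own by using secret random signs, or the QPSK symbols of [2] if it keeps them secret. Part (c) concerns exactly the scheme of [1]. Since $\mathbb E|h_{j,\min}|^2=1/(2d)$, expression (1) is typically of order $(C/\sigma_k)\sqrt{\ell d\log(2d)/K}$ for large $K$. Part (c) removes the dependence on $d$, with $\ell$ in place of $\sqrt\ell$. The proof is in Appendix D.

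We next give exact constants for the Rényi divergence $D_\alpha(P\|P')=\frac1{\alpha-1}\log\int(dP/dP')^\alpha dP'$.

**Theorem 3.** *(Exact asymptotic leakage) Let Assumption 1 hold, with $T=1$ and $\sigma_j\ge C$. Fix $d$, $\nu>0$ and $\alpha>1$. Suppose the gradients are deterministic, $p_{j,i}=\bar p_i$ for all $j\ne k$, and user $k$'s two datasets give the fixed probabilities $p_i$ and $p_i'$. As $K\to\infty$,*

$$K^rD_\alpha(P\|P')\to\frac\alpha2\sum_{i=1}^d(p_i-p_i')^2J(\bar p_i),\tag{3}$$

*with $r$ and $J$ as follows.*

| View | $r$ | $J(p)$ | $J(1/2)$ |
|---|---|---|---|
| (i) Plain scheme, perfect CSI | 1 | $4/(p(1-p))$ | 16 |
| (ii) Uniform phases, perfect CSI | 2 | $2p^{-2}+2(1-p)^{-2}$ | 16 |
| (iii) Either scheme, no CSI | 2 | $p^{-2}+(1-p)^{-2}$ | 8 |
| (iv) The votes $\mathbf v$ only | 2 | $1/(p(1-p))$ | 4 |

**Remark 4.** Rényi divergence scales as $\epsilon_k^2$. Row (i) thus shows that $1/\sqrt K$ is the true order for the plain scheme. With uniform phases and balanced votes, the full view leaks only four times as much as the votes that the PS needs for training. The proof is in Appendix E.

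### C. Federated learning convergence and a converse

**Theorem 4.** *(Utility guarantee) Under Assumption 1, the joint law of the gradients, received samples and iterates does not depend on the law of the symbols $\xi$. Hence every convergence guarantee for the plain scheme also holds with private phases. Given the gradients,*

$$\Pr(v_i=1)=\frac{\sum_jp_{j,i}+\nu}{K+2\nu}.\tag{4}$$

*Proof:* Given all symbols, the products $h_{j,s}\xi_{j,\lceil s/2\rceil}$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the mini-batch choices and noises. Channels and symbols enter the algorithm only through these products, which proves the first claim.

If $n$ users have $B_{j,i}=1$, the two energies are independent exponentials with means $E_s(n+\nu)$ and $E_s(K-n+\nu)$. As in [2], the first is larger with probability $(n+\nu)/(K+2\nu)$. Averaging over $n$ gives (4). ∎

**Corollary 2.** *(No CSI) Let Assumption 1 hold and let $\sigma_j\ge C$ for all $j$. Against a PS without CSI, the plain scheme satisfies $\epsilon_k\le c\,\mathcal E_2(\rho_k/K)$ for all $\nu\ge0$.*

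*Proof:* This PS's view has the same law as with uniform phases. Apply Theorem 2(a) and post-processing. ∎

Together with row (i) of Theorem 3, this answers the question of [1]: withholding CSI improves the order from $1/\sqrt K$ to $1/K$.

**Theorem 5.** *(Converse) Consider any protocol, possibly using a trusted aggregator, that gives the PS a vote sequence with the same law as FSK-MV under Assumption 1. Suppose it is $(\epsilon_k,\delta)$-LDP for all losses and datasets, and let $\beta=(\frac12-q_k)/(K+2\nu)$. Then*

$$\epsilon_k\ge\beta\sqrt{nT/2}$$

*for every integer $1\le n\le T$ with $\delta\le11^{-n}\beta/2$.*

*Proof:* Use a linear loss, with gradient $\pm C\mathbf e_1$ at user $k$ and zero at the other users. By (4), the votes $v_1^{(t)}$ are i.i.d., and equal to $1$ with probability $\frac12+\beta$ under $P$ and $\frac12-\beta$ under $P'$. Let $x=\sqrt{nT/8}$ and $\mathcal S=\{\sum_tv_1^{(t)}\ge x\}$.

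Split the rounds into $n$ blocks, each of length at least $T/(2n)$. By the Paley–Zygmund inequality and symmetry, a sum of $b$ fair signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. A positive bias only increases this probability, so $P(\mathcal S)\ge11^{-n}$.

Since $\log\frac{1+2\beta}{1-2\beta}\ge4\beta$, we have $P'(\mathcal S)\le e^{-4\beta x}P(\mathcal S)$. If $\epsilon_k<2\beta x$, then $\delta>11^{-n}(1-e^{-2\beta x})\ge11^{-n}\beta/2$, a contradiction. ∎

**Corollary 3.** *(Optimal leakage) Let $\sigma_j=\sigma\ge C$, $\nu\le K$, $\delta\le(\beta/22)^2$ and $\ell^3\le T\le\beta^{-2}$. The smallest leakage among the protocols of Theorem 5 is*

$$\Theta\Big(\frac{C}{\sigma K}\sqrt{T\log(1/\delta)}\Big),$$

*and uniform phases attain this order against a PS with perfect CSI.*

*Proof:* Both $\beta$ and $\rho_k/K$ are of order $C/(\sigma K)$. Apply Theorem 5 with $n=\lfloor\log_{11}(\beta/(2\delta))\rfloor$, which lies in $[\ell/c,\ell]$. In Theorem 2(a), use $\ell^2\le\sqrt{T\ell}$ and $T\beta^2\le\beta\sqrt T$. ∎

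## IV. Numerical Results

We evaluate the leading term of (3) at the network sizes used in [1]. Take $\alpha=2$ and $\sigma_j=C$, with gradients $\pm C\mathbf e_1$ at user $k$ and zero elsewhere. Then $(p_1-p_1')^2\approx0.466$. The entries are asymptotic approximations of $D_2$, not certified finite-$K$ bounds.

| $K$ | Plain, CSI | Uniform phases, CSI | No CSI | Votes only |
|---|---|---|---|---|
| 20 | 0.373 | 0.0186 | 0.0093 | 0.0047 |
| 50 | 0.149 | 0.0030 | 0.0015 | 0.0007 |

## V. Conclusion & Future Work

Private phases reduce the leakage of FSK-MV from order $1/\sqrt K$ to the optimal order $1/K$, with no effect on learning under i.i.d. Rayleigh fading. We have not computed the universal constants in Theorems 1 and 2, so tight accounting for small $K$ remains to be done. It would also be useful to treat multi-antenna servers, and to extend Theorem 2(b) to correlated subcarriers, which Theorem 1 already allows.

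## Appendix A: From One Vote to the Whole Run

In all appendices, received samples are divided by $\sqrt{E_s}$, and $\mathbb C^m$ is identified with $\mathbb R^{2m}$. We write $P\phi=\int\phi\,dP$.

Definition 1 is preserved under common mixtures, so we fix the random seeds used for mini-batches and tie-breaking. The gradients of each round are then functions of the datasets and the earlier view.

Reveal the view one pair $(t,i)$ at a time. The observation at $(t,i)$ consists of the two samples, their channel coefficients, and any disclosed symbols. Given the past, let $P_+$ and $P_-$ be its laws when $B_{k,i}=1$ and $B_{k,i}=0$. Neither depends on $\mathcal D_k$. Define

$$M=\frac{P_++P_-}2,\qquad \psi=\frac{d(P_+-P_-)}{d(P_++P_-)}\in[-1,1].$$

If $p_{k,i}=p$, the observation has law $P_p=(1+(2p-1)\psi)M\le2M$.

**Lemma 1.** *Let $r\in\{1,2\}$ and $\kappa>0$. Suppose that for every $(t,i)$ and every past,*

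$$M(|\psi|>\kappa z^r)\le ce^{-z}\quad\text{for all }z\ge1.\tag{5}$$

*Then $\epsilon_k\le c\,\mathcal E_r(\rho_k\kappa)$.*

*Proof:* Let $p,p'$ correspond to the two datasets. Put $\Delta=|\operatorname{logit}p-\operatorname{logit}p'|$ and $L=\log(dP_p/dP_{p'})$. The Mills ratio bound gives

$$(\operatorname{logit}\Phi)'(x)=\frac{\Phi'(x)}{\Phi(x)}+\frac{\Phi'(x)}{\Phi(-x)}\le2+|x|.$$

The two gradients are within distance $2C$, so $\sum_i\Delta_{t,i}^2\le\rho_k^2$ in every round.

With $\mu=2p-1$, the derivative of $\log(1+\mu\psi)$ with respect to $\operatorname{logit}p$ is $\frac{\psi(1-\mu^2)}{2(1+\mu\psi)}$, whose modulus is at most $|\psi|$. Hence $|L|\le\Delta|\psi|$. Using $P_{p'}L\le0$ and $|p-p'|\le\Delta/4$,

$$0\le P_pL\le(P_p-P_{p'})L=2(p-p')M(L\psi)\le c\kappa^2\Delta^2.\tag{6}$$

Under the first dataset, the variables $U=(L-P_pL)/(c_1\kappa\rho_k)$ are martingale differences. Let $a=\Delta/\rho_k\le1$, so that $\sum_{t,i}a^2\le T$ on every path. For a large universal $c_1$, (5) and $P_p\le2M$ give

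$$\mathbb E\big[U^2e^{|U|^{1/r}}\mid\text{past}\big]\le c_2a^2$$

with $c_2$ universal.

We now truncate as in [15]. For $x\ge1$ and $0<\lambda\le x^{1/r-1}$,

$$e^{\lambda U}\mathbb 1\{U\le x\}\le1+\lambda U+\tfrac12\lambda^2U^2e^{|U|^{1/r}}.$$

The conditional mean of the left side is therefore at most $e^{c_2\lambda^2a^2}$. Also, $\Pr(U>x\mid\text{past})\le c_2a^2x^{-2}e^{-x^{1/r}}$. Markov's inequality for the resulting product supermartingale and a union bound give

$$\Pr\Big(\sum U>x\Big)\le e^{-\lambda x+c_2\lambda^2T}+c_2Tx^{-2}e^{-x^{1/r}}.$$

Choose $x=2\sqrt{c_2T\ell}+(2\ell)^r$ and $\lambda=\min\{x/(2c_2T),x^{1/r-1}\}$. Each term is then at most $\delta/2$. By (6), the total log-likelihood ratio $\sum L$ exceeds $c_1\kappa\rho_kx+cT\kappa^2\rho_k^2$ with probability at most $\delta$. This implies the claim. ∎

## Appendix B: Masking by Smooth Interference

Call a random vector $S$ *$n$-smooth* if there are $\chi\in[0,1]$ and a vector $H$, jointly distributed with $S$, such that

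$$\mathbb E[\chi\nabla\phi(S)]=\mathbb E[\phi(S)H],\qquad\mathbb E[1-\chi]\le4e^{-n},\qquad\mathbb Ee^{n|H|^2}\le4.$$

The identity is required for all bounded smooth $\phi$ with bounded derivatives. Call $S$ *$n$-masking* if it is distributed as a sum of two independent $n$-smooth vectors. We use four immediate facts.

- Both properties hold for every $S$ when $n\le1$, by taking $\chi=0$ and $H=0$.
- Both persist when $n$ is decreased or an independent vector is added.
- Dividing $S$ by $A\ge1$ replaces $n$ by $n/A^2$.
- The weaker bounds $\mathbb E[1-\chi]\le ce^{-n/c}$ and $\mathbb Ee^{n|H|^2/c}\le c$ give $(n/c')$-smoothness for a universal $c'$, by Jensen's inequality and $\mathbb E[1-\chi]\le1$.

**Lemma 2.** *Let $S$ be $n$-masking. Let $X,X'$ be independent of $S$ and of norm at most one, and let $Q,Q'$ be the laws of $S+X$ and $S+X'$. For measurable $0\le\phi\le1$ and $1\le z\le n$,*

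$$|Q\phi-Q'\phi|\le c\,(z/n)^{r/2}\,(Q\phi+e^{-z})$$

*holds with $r=1$. If $\mathbb EX=\mathbb EX'$, it also holds with $r=2$.*

*Proof:* By approximation in $L^1(Q+Q')$, we may take $\phi$ smooth with bounded derivatives. Write $S=S_1+S_2$ with independent triples $(S_l,\chi_l,H_l)$. Define

$$u(x)=\mathbb E\phi(S+x),\qquad\tilde u(x)=\mathbb E[\chi_1\chi_2\phi(S+x)],\qquad V=\tilde u+12e^{-z}.$$

Then $0\le u-\tilde u\le8e^{-n}$, so $V\ge u+4e^{-z}$. Integrating by parts in $S_1$ and then in $S_2$ gives

$$\nabla V=\mathbb E[\chi_2H_1\phi(S+x)],\qquad\nabla^2V=\mathbb E[H_1H_2^{\mathsf T}\phi(S+x)].$$

Since $y\le z+e^{y-z}$ for all $y$,

$$\mathbb E[n|H_l|^2\phi(S+x)]\le zu+4e^{-z}\le zV.$$

Cauchy–Schwarz now yields

$$|\nabla V|\le\sqrt{z/n}\,V\le V,\qquad\|\nabla^2V\|\le(z/n)V.$$

Thus $\log V$ is 1-Lipschitz, and on the unit ball $V\le e^2\,\mathbb EV(X)\le e^2(Q\phi+12e^{-z})$.

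Expand $V$ at the origin with a remainder of order $r$. In $\mathbb EV(X)-\mathbb EV(X')$ the constant terms cancel, and for $r=2$ so do the linear terms. The remainders obey the claimed bound. Replacing $\tilde u$ by $u$ costs at most $8e^{-n}\le8(z/n)e^{-z}$, because $e^{y}/y$ increases on $[1,\infty)$. ∎

We convert such estimates to tail bounds as follows. Suppose that, for some $c_3\ge1$, all $0\le\phi\le1$ and all $1\le z\le n$,

$$|P_+\phi-P_-\phi|\le\theta\,(M\phi+e^{-z}),\qquad\theta=c_3(z/n)^{r/2}.\tag{7}$$

For $\phi=\mathbb 1\{\pm\psi>\theta\}$, the left side is at least $2\theta M\phi$, so $M\phi\le e^{-z}$. Therefore

$$M\big(|\psi|>c_3(z/n)^{r/2}\big)\le2e^{-z}\quad\text{for all }z\ge1,\tag{8}$$

where the range $z>n$ follows from $|\psi|\le1$.

Below, $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $\{|x|\le1/4\}$ and zero on $\{|x|\ge1/2\}$.

## Appendix C: Proof of Theorem 1

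**Lemma 3.** *Let $S=\sum_ja_je^{\imath\theta_j}+G$, where $a_j>0$, the $\theta_j$ are independent uniform angles, and $G\sim\mathcal{CN}(0,\tau)$ is independent of them. Put $b_j=\min\{a_j^2,1\}$ and $n=\tau+\sum_jb_j$. Then $S$ is $(n/c)$-masking.*

*Proof:* We may assume $n\ge8$. If $\tau\ge n/2$, split $G$ into two independent $\mathcal{CN}(0,\tau/2)$ variables $G_l$. Each is $(\tau/16)$-smooth, with $\chi=1$ and $H=4G_l/\tau$.

Otherwise $\sum b_j\ge n/2$. Since $b_j\le1$, the indices split into two groups, each of weight at least $n/8$. It suffices to show that the sum $S_1$ over a group of weight $b=\sum b_j\ge1$ is $(b/c)$-smooth.

Let $\mathbf t_j=(-\sin\theta_j,\cos\theta_j)^{\mathsf T}$ and $\partial_j=\partial/\partial\theta_j$. Put $w_j=b_j/a_j$, so that $w_j^2\le b_j\le1$. Since $\partial_jS_1=a_j\mathbf t_j$,

$$\sum_jw_j\mathbf t_j\,\partial_j[\phi(S_1)]=\Gamma\nabla\phi(S_1),\qquad\Gamma=\sum_jb_j\mathbf t_j\mathbf t_j^{\mathsf T}.\tag{9}$$

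With $Z=b^{-1}\sum_jb_je^{2\imath\theta_j}$, we have

$$\Gamma=\frac b2\begin{pmatrix}1-\operatorname{Re}Z&-\operatorname{Im}Z\\-\operatorname{Im}Z&1+\operatorname{Re}Z\end{pmatrix},$$

whose eigenvalues are $b(1\pm|Z|)/2$.

Set $\chi=\chi_0(Z)$ and $\mathbf F=\chi\Gamma^{-1}$, extended by zero where $\chi=0$. Then $b\mathbf F$ is a fixed, smooth, compactly supported function of $Z$. As $|\partial_jZ|=2b_j/b$, it follows that $\|\mathbf F\|\le c/b$ and $\|\partial_j\mathbf F\|\le cb_j/b^2$.

Multiply (9) by $\mathbf F$ and integrate by parts in each periodic variable $\theta_j$. This gives $\mathbb E[\chi\nabla\phi(S_1)]=\mathbb E[\phi(S_1)H]$, where

$$H=\mathbf FW-\sum_jw_j(\partial_j\mathbf F)\mathbf t_j,\qquad W=\sum_jw_je^{\imath\theta_j}.$$

Hence $|H|\le c(|W|+1)/b$. Hoeffding's inequality for the real and imaginary parts gives

$$\Pr(|W|>x)\le4e^{-x^2/(4b)},\qquad\Pr(|Z|>1/4)\le4e^{-b/64}.$$

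Thus $\mathbb Ee^{b|H|^2/c}\le c$ and $\mathbb E[1-\chi]\le4e^{-b/64}$, as required. ∎

*Proof of Theorem 1:* Fix $(t,i)$ and the past. Let $N\ge N_k$ be the quantity (2) with the minimum restricted to these two subcarriers, which we label 1 and 2. We claim that

$$M(|\psi|>cz/N)\le2e^{-z}\quad\text{for all }z\ge1.\tag{10}$$

This is trivial if $N<2$ or if both coefficients of user $k$ vanish, so assume otherwise.

Let $P_\emptyset$ be the law of the observation when user $k$ is silent. If $h_{k,1}=0$, then $P_+=P_\emptyset$. Otherwise, condition on the other users' bits and on the second sample. These have the same law under $P_+$ and $P_\emptyset$. Given the bits, the two samples involve disjoint sets of users and are independent.

After division by $|h_{k,1}|$, the interference in the first sample has the form of Lemma 3, with

$$n=\frac{\nu+\sum_{j\ne k}B_{j,i}\min\{|h_{j,1}|^2,|h_{k,1}|^2\}}{|h_{k,1}|^2}.$$

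Here $\mathbb En\ge N-1\ge N/2$, so the Chernoff bound gives $\Pr(n<N/4)\le e^{-N/16}$. Outside that event, the interference is $n_0$-masking, with $n_0=N/c\le N/16$.

Apply Lemma 2 with $r=2$, $X$ uniform on the unit circle, and $X'=0$. Averaging over the conditioning gives, for $1\le z\le n_0$,

$$|P_+\phi-P_\emptyset\phi|\le c\frac z{n_0}(P_+\phi+e^{-z})+e^{-n_0}\le c\frac z{n_0}(P_+\phi+e^{-z}).$$

The same argument on the second subcarrier, with $1-B_{j,i}$ in place of $B_{j,i}$, gives this bound for $P_-$. Adding the two yields (7) with $r=2$, and (8) gives (10). Lemma 1 with $r=1$ and $\kappa=c/N_k$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

**Lemma 4.** *There is a universal $a>0$ with the following property. Let $\mathbf u_1,\dots,\mathbf u_n$ be i.i.d. $\mathcal{CN}(0,\mathbf I_2)$. Let the $B_j$ be bits with means in $[\Phi(-1),\Phi(1)]$, and let $G\sim\mathcal{CN}(0,\tau\mathbf I_2)$ with $\tau\ge e^{-an}$, all independent. With probability at least $1-ce^{-n/c}$ over the $\mathbf u_j$, the vector $S=\sum_jB_j\mathbf u_j+G$ is conditionally $(n/c)$-smooth.*

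*Proof:* We may assume $n$ is large. Independent summands can be discarded, so we take $\tau=1/R$ with $R=e^{an}$, and replace $\mathbf u_j$ by zero whenever $|\mathbf u_j|>1$.

*Step 1: the good event.* We show that, with the stated probability and for a universal $a_0>0$ independent of $a$,

$$D(\omega)\triangleq\sum_j\big(1-\cos\langle\omega,\mathbf u_j\rangle\big)\ge a_0n\min\{|\omega|^2,1\}\quad\text{for }|\omega|\le R.\tag{11}$$

Entrywise Hoeffding bounds give $\sum_j\mathbf u_j\mathbf u_j^{\mathsf T}\succeq(n/c)\mathbf I_4$, except with probability $ce^{-n/c}$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, this settles $|\omega|\le1$.

For $|\omega|\ge1$, the function $\mathbb ED(\omega)/n$ is continuous and positive. It tends to a positive limit at infinity by the Riemann–Lebesgue lemma, so it is at least some universal $4a_1>0$. Hoeffding's inequality gives $\Pr(D(\omega)<2a_1n)\le e^{-2a_1^2n}$. The function $D$ is $n$-Lipschitz, and $\{1\le|\omega|\le R\}$ has an $a_1$-net of size $cR^4$. A union bound proves (11) when $4a\le a_1^2$.

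*Step 2: tilted densities.* Fix good vectors and center $S$. Let $f$ be its density and $\Lambda(\lambda)=\log\mathbb Ee^{\langle\lambda,S\rangle}$. For $|\lambda|\le1$, put $f_\lambda(y)=e^{\langle\lambda,y\rangle-\Lambda(\lambda)}f(y)$.

Under this tilt the bits remain independent, their odds change by a factor of at most $e$, and $G$ is translated. The covariance $\Sigma_\lambda=\nabla^2\Lambda(\lambda)$ therefore has eigenvalues in $[n/c,cn]$. From $|1-p+pe^{\imath x}|^2=1-2p(1-p)(1-\cos x)$, the characteristic function satisfies

$$|\hat f_\lambda(\omega)|\le\exp\big(-D(\omega)/c-\tau|\omega|^2/4\big).\tag{12}$$

Splitting at $|\omega|=R$ gives

$$\int_{|\omega|>1}|\omega||\hat f_\lambda|\le cR^5e^{-a_0n/c}+cR^{5/2}e^{-R/8},$$

which is exponentially small in $n$ once $a$ is small enough. By Fourier inversion and (11), $|\nabla f_\lambda|\le cn^{-5/2}$ everywhere.

On $|\omega|\le n^{-2/5}$, the characteristic function of the centered tilted law is $\exp(-\omega^{\mathsf T}\Sigma_\lambda\omega/2+\mathcal O(n^{-1/5}))$. By (11) and (12), the other frequencies contribute $o(n^{-2})$ to the inversion integral, uniformly. Hence, at the tilted mean $y=\nabla\Lambda(\lambda)$,

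$$f_\lambda(y)=(1+o(1))(2\pi)^{-2}(\det\Sigma_\lambda)^{-1/2}\ge n^{-2}/c.$$

At this point, $|\nabla\log f(y)|\le|\lambda|+c/\sqrt n$.

*Step 3: localization.* On the unit ball, $\Lambda(\lambda)\ge n|\lambda|^2/c$. Let $|y|\le a_2n$, with $a_2$ small and universal. The minimizer of $\Lambda(\lambda)-\langle\lambda,y\rangle$ on the ball has value at most zero, so it satisfies $|\lambda|\le c|y|/n<1$. It is thus interior, and $\nabla\Lambda(\lambda)=y$.

Let $\chi(y)=\chi_0(y/(a_2n))$ and $H=-\nabla(\chi f)(S)/f(S)$. Ordinary integration by parts gives the required identity with weight $\chi(S)$. Step 2 gives $|H|\le c(n^{-1/2}+|S|/n)$. Finally, $\Pr(|S|>x)\le ce^{-x^2/(cn)}$ by Hoeffding's inequality and $\tau\le1$. This gives the two remaining bounds. ∎

*Proof of Theorem 2:* Fix $(t,i)$ and the past, and let $A=\max\{1,|h_{k,1}|,|h_{k,2}|\}$. Put $r=2$ in (a) and (b), and $r=1$ in (c). We first show that (8) holds conditionally on the side information, with $n=K/(cA^2)$, outside an event of probability $ce^{-K/c}$. We may assume $K$ is large.

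For (a), we have

$$N\ge\Phi(-1)A^{-2}\min_{s=1,2}\sum_{j\ne k}\min\{|h_{j,s}|^2,1\}.$$

The claim follows from Hoeffding's inequality and (10).

For (b) and (c), disclose the other users' symbols. Up to a known shift, the interference is $\sum_{j\ne k}B_{j,i}\mathbf u_j$ plus noise, where the vectors $\mathbf u_j=\xi_{j,i}(h_{j,1},-h_{j,2})$ are i.i.d. $\mathcal{CN}(0,\mathbf I_2)$. Split the users and the noise into halves. For $c_*$ large, Lemma 4 shows that the interference is $(K/c)$-masking outside an event of probability $ce^{-K/c}$.

Divide by $A$ and apply Lemma 2 to $X=\xi_{k,i}(h_{k,1},0)/A$ and $X'=\xi_{k,i}(0,h_{k,2})/A$. In (b), both have mean zero. This gives (7), and hence (8).

Now remove the conditioning, using $\Pr(A^2>z)\le2e^{-z}$ for $z\ge1$. For $z\le K/c$, the exceptional event has probability at most $ce^{-z}$, so

$$M\big(|\psi|>cz^rK^{-r/2}\big)\le ce^{-z}.\tag{13}$$

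For larger $z$, the threshold exceeds one after enlarging $c$, so (13) still holds. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

The coordinates are independent, so their divergences add. Fix one and drop its index. Taylor expansion of $M[(1+(2p-1)\psi)^\alpha(1+(2p'-1)\psi)^{1-\alpha}]$, with $M\psi=0$, gives

$$D_\alpha=\frac\alpha2(p-p')^2M[(2\psi)^2]+\mathcal O(M|\psi|^3).$$

In cases (i) and (ii), all moments of $K^{r/2}\psi$ are bounded by (13). In cases (iii) and (iv), Theorem 4 lets us assume uniform phases. Then $\psi$ is a conditional expectation of the $\psi$ in case (ii), so the same holds. It therefore suffices to find the weak limit of $2K^{r/2}\psi$ under $M$ and its second moment.

For (iv), (4) gives $P_+(v=1)-P_-(v=1)=1/(K+2\nu)$ and $M(v=1)\to\bar p$. Thus $J=1/\bar p+1/(1-\bar p)$.

For (i)–(iii), center the interference and divide by $\sqrt K$. In (i) and (ii), we condition on an infinite i.i.d. sequence of user channels, and limits hold almost surely. Let $\varphi_K$ be the characteristic function of the scaled interference. By the strong law and Lindeberg's theorem, $\varphi_K\to\hat f$ pointwise, where $f$ is the density of

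$$Y\sim\mathcal{CN}\big(0,\bar p(1-\bar p)\mathbf I_2\big)\ \text{ in (i)},\qquad Y\sim\mathcal{CN}\big(0,\operatorname{diag}(\bar p,1-\bar p)\big)\ \text{ in (ii), (iii)}.$$

We always have $|\varphi_K(\omega)|\le e^{-\nu|\omega|^2/(4K)}$. For large $K$ we also have

$$|\varphi_K(\omega)|\le e^{-\min\{|\omega|^2,K\}/c}\quad\text{for }|\omega|\le K.$$

In (i), this follows from (11), (12) and the Borel–Cantelli lemma. In (ii), user $j$ contributes the factor

$$\bar pJ_0\big(|h_{j,1}\omega_1|/\sqrt K\big)+(1-\bar p)J_0\big(|h_{j,2}\omega_2|/\sqrt K\big).$$

Here the Bessel function satisfies $|J_0(x)|\le1-\min\{x^2,1\}/c$, and a positive fraction of users have both gains at least one. Case (iii) is the same, with unit gains and $e^{-x^2/4}$ in place of $J_0(x)$.

These bounds imply $\int(1+|\omega|^2)|\varphi_K-\hat f|\to0$. Multiply by user $k$'s characteristic function, expand it to order $r$, and invert. The densities $f_\pm$ of the scaled observation then satisfy $f_\pm\to f$ and $K^{r/2}(f_+-f_-)\to\Xi f$ uniformly, with $\Xi$ given below. By Scheffé's lemma, $2K^{r/2}\psi$ converges weakly to $\Xi(Y)$.

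In (i), $\Xi f=-\langle\mathbf u_k,\nabla f\rangle$ with $\mathbf u_k=(h_{k,1},-h_{k,2})$. Hence

$$\Xi(Y)=\frac{2\langle\mathbf u_k,Y\rangle}{\bar p(1-\bar p)},\qquad\mathbb E\,\Xi^2=\frac{2\,\mathbb E|\mathbf u_k|^2}{\bar p(1-\bar p)}=\frac4{\bar p(1-\bar p)}.$$

In (ii), $\Xi f=\frac14(|h_{k,1}|^2\Delta_1-|h_{k,2}|^2\Delta_2)f$, where $\Delta_s$ is the Laplacian in the $s$th sample. Hence

$$\Xi(Y)=\frac{|h_{k,1}|^2}{\bar p}(Z_1-1)-\frac{|h_{k,2}|^2}{1-\bar p}(Z_2-1),$$

where $Z_1=|Y_1|^2/\bar p$ and $Z_2=|Y_2|^2/(1-\bar p)$ are independent unit exponentials. Since $\mathbb E|h|^4=2$, the second moment is $2\bar p^{-2}+2(1-\bar p)^{-2}$.

In (iii), the same formula holds with $|h_{k,s}|^2$ replaced by one, which halves the second moment. ∎

## References

[1] M. Seif, A. Şahin, H. V. Poor, and A. J. Goldsmith, "On differential privacy for wireless federated learning with non-coherent aggregation," in *Proc. IEEE GLOBECOM*, 2023.

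[2] A. Şahin, "Distributed learning over a wireless network with non-coherent majority vote computation," *IEEE Trans. Wireless Commun.*, 2023, arXiv:2209.04692.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[5] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," in *Proc. IEEE ISIT*, 2020.

[6] M. Seif, W.-T. Chang, and R. Tandon, "Privacy amplification for federated learning via user sampling and wireless aggregation," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[7] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 1, 2021.

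[8] H. Liang, H. Wen, K. Wu, K. B. Letaief, and H. Xing, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463, 2025.

[9] X. Wei, T. Wang, R. Huang, C. Shen, J. Yang, and H. V. Poor, "Differentially private wireless federated learning using orthogonal sequences," arXiv:2306.08280, 2023.

[10] M. Varasteh and P. Sharifi, "Privacy via modulation rotation and inter-symbol interference," arXiv:2601.12394, 2026.

[11] R. Jin and H. Dai, "Noisy SIGNSGD is more differentially private than you (might) think," in *Proc. ICML*, 2025.

[12] W.-N. Chen, A. Özgür, and P. Kairouz, "The Poisson binomial mechanism for secure and private federated learning," arXiv:2207.09916, 2022.

[13] V. Feldman, A. McMillan, and K. Talwar, "Stronger privacy amplification by shuffling for Rényi and approximate differential privacy," arXiv:2208.04591, 2022.

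[14] V. Bally, L. Caramellino, and G. Poly, "Convergence in distribution norms in the CLT for non identical distributed random variables," arXiv:1606.01629, 2016.

[15] X. Fan, "Deviation inequalities for martingales with applications to linear regressions and weak invariance principles," arXiv:1504.03667, 2015.
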